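# Optimality of Online One-Step Estimation for Logged Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an experiment in which units arrive in $K$ batches and are randomized among finitely many treatments. The assignment probabilities may depend on a covariate in $[0,1]^d$ and on all earlier batches, subject to a lower bound $\delta$. The outcome is bounded, the model is nonparametric, and the target is a linear contrast of counterfactual means, such as an average treatment effect or the value of a policy. An estimator may use all of the data and the logged assignment probabilities, but not the algorithm that produced them. Its guarantee must hold for every such algorithm.

We prove that online estimators form a complete class in this setting. Consider any bounded continuous formula that expresses an asymptotic mean squared error in terms of the assignment probabilities. If some estimator attains it, then so does an exactly unbiased online one-step estimator with predictable weights. For assignment probabilities that fluctuate independently across many strata, we also determine the exact efficiency bound, which is given by a backward recursion of harmonic means. Both results are uniform in $K$.

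It follows that the usual benchmark, the efficiency bound of the average design, cannot be guaranteed. For a counterfactual mean with $K\ge2$ and $\delta\le1/2$, the smallest multiple of it that can be guaranteed has order $\min\{\sqrt{K/\delta},\,1/(\delta\log^2(1/\delta))\}$. For two batches it equals $(1+\sqrt\delta)^2/(4\sqrt\delta)$.

## 1 Introduction

The subject of this article is the statistical cost of estimating online. Van der Laan and Lendle (2014) proposed a one-step estimator that processes each batch once, using only quantities computed from earlier batches. Up to a remainder its error is a martingale, so their analysis extends to group sequential adaptive designs. If the assignment probabilities converge, the estimator is as good as an efficient estimator under i.i.d. sampling from the limit design.

Without such convergence, being online appears to be expensive. Let the target be a counterfactual mean, let $\sigma^2(w)$ be the conditional outcome variance, and let $g_k(w)\in[\delta,1]$ be the probability of treatment in batch $k$. Compare

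$$
E\Big[\sigma^2(W)\,\frac1K\sum_{k=1}^K\frac1{g_k(W)}\Big]
\qquad\text{and}\qquad
E\Big[\frac{\sigma^2(W)}{\bar g(W)}\Big],\qquad \bar g=\frac1K\sum_{k=1}^Kg_k .
$$

The first is the contribution of outcome noise to the variance of the online estimator. The second is what an analyst aims for by waiting until the end and weighting by the average design. It can be smaller by a factor of order $1/\delta$, and it has become the accepted efficiency benchmark. Reaching it takes hindsight, because the weight of the first batch depends on the design of the last.

We show that hindsight cannot improve a variance guarantee that has to hold for every design. Our results concern linear contrasts of counterfactual means, bounded outcomes, and estimators that see the data and the logged assignment probabilities but not the design algorithm.

* **Efficiency bound.** When the assignment probabilities fluctuate independently across many strata, the bound for arbitrary estimators equals the variance of the best online weighting (Theorem 2).
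* **Complete class.** A bounded continuous variance formula can be guaranteed by some estimator if and only if it can be guaranteed by an online one-step estimator (Theorem 3).
* **Price of adaptivity.** For a counterfactual mean and $K\ge1/\delta$, the smallest multiple of the average design variance that can be guaranteed is asymptotic to $1/(\delta\log^2(1/\delta))$ as $\delta\to0$. We find its order for every $K$ (Theorem 4).

The lower bounds come from one observation. Let the outcome mean in each of many strata drift over the batches, as a martingale in the assignment probabilities of that stratum. Such an experiment lies outside the model. Nevertheless, it is close in total variation to an adaptive experiment with no drift at all. An estimator that works for every adaptive design must therefore also follow the drift.

### 1.1 Organization of article

The next subsection reviews related work. Section 2 defines the model, the designs and the notion of an attainable variance formula. Section 3 presents the weighted online one-step estimator and its optimal weights. Section 4 proves the efficiency bound, and Section 5 derives the complete class theorem from it. Section 6 treats the counterfactual mean and the average design. Section 7 is a discussion. The proofs for Section 6 are in the Appendix.

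### 1.2 Review of literature on efficiency under adaptive designs

Armstrong (2022) and Li and Simchi-Levi (2026) prove lower bounds for sequential experiments in terms of average assignment probabilities. Zhang and van der Laan (2025) construct a targeted minimum loss-based estimator that attains the average design variance when the average design stabilizes. Shen et al. (2026) obtain efficiency under a directional stability condition. Our results are consistent with these, and determine what is possible when stability is not assumed.

Predictable weights are used by Deshpande et al. (2018), Hadad et al. (2021) and Bibaut et al. (2021), and covariate-dependent weights by Zhan et al. (2021). Lee and Ma (2024) prove local minimax optimality of augmented inverse probability weighting up to constant factors. Khamaru et al. (2021) show that adaptivity inflates the minimax error in linear regression. The selection bias behind Proposition 1 below is familiar from bandit problems (Nie et al., 2018).

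The closest ideas we know come from panel data. Chamberlain (1992) computes efficiency bounds for sequential moment restrictions by a backward recursion. Bonhomme, Dano and Graham (2025) treat both heterogeneity and feedback as nuisance parameters, and find that robust moment functions have a martingale structure. Those works concern i.i.d. short panels with latent effects. Here there is a single experiment, the number of batches is unrestricted, and the conclusion covers arbitrary estimators.

Priors that link the design to the outcome regression go back to Robins and Ritov (1997). The allocation problem of Lemma 1 is a discrete form of optimal liquidation (Ankirchner et al., 2014). The proof of Theorem 4 uses the threat-based reasoning of El-Yaniv et al. (2001).

## 2 Formulation of the estimation problem

We observe $O_i=(W_i,A_i,Y_i)$, $i=1,\dots,n$, in $K$ batches of size $m$, so that $n=Km$. Let $k(i)$ be the batch of observation $i$. The covariate $W$ lies in $[0,1]^d$, the treatment $A$ in a finite set $\mathcal A$, and the outcome $Y$ in $[0,1]$. Limits are taken as $n\to\infty$ along an arbitrary sequence of pairs $(K,m)$. This includes fixed $K$ and $m=1$.

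The unknown is $P=(P_W,P_{Y\mid A,W})$, and the model $\mathcal M$ places no restriction on it. Let $\bar Q(a,w)$ and $\sigma^2(a,w)$ be the conditional mean and variance of $Y$. The target is

$$
\Psi(P)=\int\tau\,dP_W,\qquad \tau(w)=\sum_{a\in\mathcal A_0}c(a,w)\bar Q(a,w).
$$

Here $\mathcal A_0\subset\mathcal A$, and $c$ is a known function with $|c|\le1$ and $\int c(a,w)^2dw>0$ for $a\in\mathcal A_0$. We set $c(a,\cdot)=0$ for the other arms. Sums over $a$ run over $\mathcal A_0$.

Let $\mathcal G$ be a compact set of probability vectors on $\mathcal A$, each giving mass at least $\delta>0$ to every arm in $\mathcal A_0$. A *design* $D$ chooses a function $g_k:[0,1]^d\to\mathcal G$ before batch $k$, measurably in the earlier batches and an independent random seed. Given the past, the batch consists of $m$ independent draws with

$$
W\sim P_W,\qquad A\sim g_k(\cdot\mid W),\qquad Y\sim P_{Y\mid A,W}.
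$$

We call $\mathbf g(w)=(g_1(w),\dots,g_K(w))\in\mathcal G^K$ the *path* at $w$. A generic path is written $\gamma=(\gamma_1,\dots,\gamma_K)$.

The *log* consists of $O_1,\dots,O_n$ and the functions $g_1,\dots,g_K$. An *estimator* $T$ is any measurable function of the log, with no restriction on memory or computation. Its risk is

$$
\mathcal R_n(T;P,D)=nE_{P,D}\{T-\Psi(P)\}^2 .
$$

A *variance formula* is a collection $\Gamma=(\Gamma_a:a\in\mathcal A_0)$ of measurable functions $\Gamma_a:\mathcal G^K\to[0,\infty)$. It stands for the risk

$$
V_\Gamma(P,D)=\operatorname{Var}_P\tau(W)+\sum_aE_{P,D}\int c^2\sigma^2(a,w)\,\Gamma_a(\mathbf g(w))\,dP_W(w).
$$

The two formulas of the introduction are $K^{-1}\sum_k1/\gamma_k(a)$ and $1/\bar\gamma(a)$, where $\bar\gamma=K^{-1}\sum_k\gamma_k$.

Let $\mathcal N(P_0,\rho)$ consist of all $P$ whose two components have densities in $[1-\rho,1+\rho]$ with respect to those of $P_0$. A subscript $0$ indicates a quantity computed at $P_0$.

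**Definition 1** *A sequence of variance formulas $\Gamma_n$ is attained by estimators $T_n$ if, for every $P_0\in\mathcal M$ and $R<\infty$,*

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal N(P_0,R/\sqrt n)}\ \sup_D\ \{\mathcal R_n(T_n;P,D)-V_{\Gamma_n}(P,D)\}\le0 .
$$

This is the usual local asymptotic minimax requirement, imposed for all designs.

## 3 Weighted online one-step estimator

A *weight rule* is a sequence of measurable functions $\lambda_k(\gamma_1,\dots,\gamma_k)\ge0$ such that $K^{-1}\sum_k\lambda_k=1$ on every path. Its *cost* for arm $a$ is

$$
\Gamma_a^\lambda(\gamma)=\frac1K\sum_{k=1}^K\frac{\lambda_k^2}{\gamma_k(a)} .
$$

Choose a rule $\lambda^a$ for each arm, and let $\Gamma^\lambda$ be the variance formula formed by their costs.

The first $n_0=\lceil\sqrt n\rceil$ observations are used to fit an estimator $\hat Q$ of $\bar Q$ with values in $[0,1]$. Put $\hat\tau=\sum_ac\hat Q$ and $n'=n-n_0$. The weight of these observations is passed on to the others by setting, for $i>n_0$,

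$$
\ell_i(a,w)=\frac{n'}n\lambda^a_{k(i)}(\mathbf g(w))+u(a,w),\qquad
u(a,w)=\frac1n\sum_{l\le n_0}\lambda^a_{k(l)}(\mathbf g(w)).
$$

Then $\ell_i$ is known before $O_i$ arrives, and $\sum_{i>n_0}\ell_i(a,w)=n'$. The estimator is

$$
\psi_n=\frac1{n'}\sum_{i>n_0}\Big\{\hat\tau(W_i)+\ell_i(A_i,W_i)\frac{c(A_i,W_i)}{g_{k(i)}(A_i\mid W_i)}\big(Y_i-\hat Q(A_i,W_i)\big)\Big\},\tag{1}
$$

where the second term is zero if $A_i\notin\mathcal A_0$. It is a running sum and never returns to an earlier observation. For $\lambda\equiv1$ it is the estimator of van der Laan and Lendle (2014, Section 10.3), with the regression fit held fixed.

**Theorem 1**

**Definitions:** *Let $e_n^2=E_{P,D}\sum_a\int(\hat Q-\bar Q)^2(a,w)\,dP_W(w)$.*

**Assumptions:** *We have $n\ge6$, and the costs of the rules are at most $C_0$ on every path.*

**Conclusion:** *For every $P$ and every design, $\psi_n-\Psi(P)$ is an average of martingale differences. In particular, $\psi_n$ is unbiased. Moreover,*

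$$
\mathcal R_n(\psi_n;P,D)\le V_{\Gamma^\lambda}(P,D)+C(n^{-1/4}+e_n),
$$

*where $C$ depends only on $C_0$, $\delta$ and $|\mathcal A|$. The same holds, with the corresponding costs, if different rules are used on the sets of a partition of $[0,1]^d$.*

A suitable $\hat Q$ always exists. Partition $[0,1]^d$ into $b_n$ equal dyadic cubes, with $b_n\to\infty$ and $b_n/n_0\to0$. In each cube, average $1\{A_i=a\}Y_i/g_{k(i)}(a\mid W_i)$ over $i\le n_0$ and truncate to $[0,1]$, using zero for an empty cube. Given the covariates, these variables are bounded, uncorrelated and have means $\bar Q(a,W_i)$. Hence $e_n^2$ is at most a constant times the sum of $b_n/n_0$ and the squared error of approximating $\bar Q$ on the partition. It follows that $e_n\to0$ uniformly over all designs and over $\mathcal N(P_0,R/\sqrt n)$, for every $P_0$ and $R$. We use this $\hat Q$ below.

### 3.1 Proof of Theorem 1

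Let $Z_i$ be the summand in (1), and let $\mathcal F_i$ be generated by the seed and $O_1,\dots,O_i$. Then

$$
E(Z_i\mid\mathcal F_{i-1})=\int\hat\tau\,dP_W+\sum_a\int\ell_i\,c\,(\bar Q-\hat Q)\,dP_W .
$$

The $\ell_i(a,w)$ average to one, so these conditional means average to $\Psi(P)$ exactly. This proves the first claim.

By Cauchy–Schwarz, $u\le(C_0n_0/n)^{1/2}$. Minkowski's inequality therefore gives, for every $a$ and $w$,

$$
\frac n{n'^2}\sum_{i>n_0}\frac{\ell_i(a,w)^2}{g_{k(i)}(a\mid w)}\le\Gamma_a^\lambda(\mathbf g(w))+Cn^{-1/4}.\tag{2}
$$

Let $Z_i^\circ$ be $Z_i$ with $\bar Q$ in place of $\hat Q$. We have

$$
\operatorname{Var}(Z_i^\circ\mid\mathcal F_{i-1})=\operatorname{Var}_P\tau+\sum_a\int c^2\sigma^2\frac{\ell_i^2}{g_{k(i)}}\,dP_W,
$$

$$
E\{(Z_i-Z_i^\circ)^2\mid\mathcal F_{i-1}\}\le2\sum_a\int\Big(|\mathcal A|+\frac{\ell_i^2}{g_{k(i)}}\Big)(\hat Q-\bar Q)^2\,dP_W .
$$

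Orthogonality of martingale differences and (2) now yield

$$
\mathcal R_n^{1/2}\le(V_{\Gamma^\lambda}+Cn^{-1/4})^{1/2}+Ce_n .
$$

Since $V_{\Gamma^\lambda}$ and $e_n$ are bounded, squaring completes the proof. The argument is pointwise in $w$, so it also covers rules that vary over a partition. □

### 3.2 Optimal weights for a given distribution of the path

Let $\mu$ be a finitely supported distribution on $\mathcal G^K$. Fix an arm $a$, and put $p_k=\gamma_k(a)$ and $\mathcal H_k=\sigma(\gamma_1,\dots,\gamma_k)$. Define

$$
I_K=p_K,\qquad I_k=p_k+\frac1{E_\mu(1/I_{k+1}\mid\mathcal H_k)},\qquad v_a(\mu)=E_\mu\frac K{I_1}.\tag{3}
$$

Thus the information still to come is valued at its conditional harmonic mean. For an $(\mathcal H_k)$-martingale $N$, put

$$
\Lambda(N)=2E_\mu N_K-\frac1K\sum_kE_\mu p_kN_k^2 .
$$

**Lemma 1** *We have $v_a(\mu)=\min_\lambda E_\mu\Gamma_a^\lambda=\max_N\Lambda(N)$. Moreover, let $\epsilon>0$ and $B=\delta^{-1}\exp\{1/(\epsilon\delta^2)\}$, which depends on neither $K$ nor $\mu$. There are a martingale $N$ and a rule $\lambda$, both with values in $[0,B]$, such that*

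$$
\Lambda(N)\ge v_a(\mu)-\epsilon,\qquad E_\mu\Gamma_a^\lambda\le v_a(\mu)+\epsilon/\delta .
$$

**Proof.** For any rule and martingale, $\lambda_k^2/p_k\ge2\lambda_kN_k-p_kN_k^2$, with equality when $\lambda_k=p_kN_k$. Also $E\lambda_kN_k=E\lambda_kN_K$. Averaging over $k$ gives $E\Gamma_a^\lambda\ge\Lambda(N)$.

On the support of $\mu$, define recursively

$$
b_0=K,\qquad M_k=b_{k-1}/I_k,\qquad\lambda_k=p_kM_k,\qquad b_k=b_{k-1}-\lambda_k .
$$

Then $b_k=M_k(I_k-p_k)\ge0$ and $b_K=0$. If a path leaves the support, spread the remaining weight evenly over the remaining batches. This defines a rule. By (3),

$$
E(M_{k+1}\mid\mathcal H_k)=b_k/(I_k-p_k)=M_k,
$$

so $M$ is a martingale. Equality therefore holds above, and the common value is $K^{-1}\sum_kE\lambda_kM_k=EM_K=EM_1=v_a(\mu)$.

Put $s_k=EM_k^2$. Equal weights show that $v_a(\mu)\le1/\delta$, so $K^{-1}\sum_ks_k\le\delta^{-2}$. Let $k_0$ be the first $k$ with $(K-k)s_k\le\epsilon K$. Then

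$$
\delta^{-2}\ge\epsilon\sum_{k<k_0}\frac1{K-k}\ge\epsilon\log\frac K{K-k_0+1}.
$$

Backward induction gives $\delta(K-k+1)\le I_k\le K-k+1$. Hence $M_k\le K/I_k\le B$ for $k\le k_0$. The stopped martingale $N_k=M_{k\wedge k_0}$ satisfies

$$
\Lambda(N)\ge2v_a(\mu)-v_a(\mu)-(K-k_0)s_{k_0}/K\ge v_a(\mu)-\epsilon .
$$

Finally, modify the rule by also spreading the remaining weight evenly after batch $k_0$. Since $b_k\le M_k(K-k)$, all weights are then at most $B$. The batches after $k_0$ contribute at most $(K-k_0)s_{k_0}/(K\delta)\le\epsilon/\delta$ to the expected cost. □

By Cauchy–Schwarz, $v_a(\mu)\ge E_\mu\{1/\bar\gamma(a)\}$. Equality requires $\lambda_k=\gamma_k(a)/\bar\gamma(a)$, so it holds only if $\bar\gamma(a)$ is already determined by $\gamma_1$.

## 4 Efficiency bound for arbitrary estimators

We now show that (3), which was derived for online weights, limits every estimator.

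**Theorem 2**

**Definitions:** *Let $P_0\in\mathcal M$, let $S_1,\dots,S_J$ be a measurable partition of $[0,1]^d$ into strata, and let $\mu=(\mu_1,\dots,\mu_J)$ be finitely supported distributions on $\mathcal G^K$. The non-adaptive design $D_\mu$ draws independent paths $G^j\sim\mu_j$ in advance and uses $G^j$ on $S_j$. Put*

$$
\omega_{ja}=\int_{S_j}c^2\sigma_0^2(a,w)\,dP_{W,0}(w),\qquad
V^*(P_0,\mu)=\operatorname{Var}_0\tau_0+\sum_{j,a}\omega_{ja}\,v_a(\mu_j).
$$

*Call $(P,D)$ $\epsilon$-close to $D_\mu$ if the functions $g_1,\dots,g_K$ are constant on the strata and their joint law under $(P,D)$ is within $\epsilon$, in total variation, of their law under $D_\mu$.*

**Assumptions:** *Fix $\epsilon>0$ and $C_0<\infty$. The proof provides $\eta>0$, depending only on $(\epsilon,C_0,\delta,|\mathcal A|)$, and $R,n_1<\infty$, depending in addition only on $J$. Assume that $\max_jP_{W,0}(S_j)\le\eta$ and $n\ge n_1$.*

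**Conclusion:** *The following hold for every $K$, every $\mu$ and every estimator $T$.*

*(a) There are $P\in\mathcal N(P_0,R/\sqrt n)$ and a design $D$, with $(P,D)$ $\epsilon$-close to $D_\mu$, such that*

$$
\mathcal R_n(T;P,D)\ge V^*(P_0,\mu)-\epsilon .\tag{4}
$$

*(b) Suppose that $\sqrt n\,|E_{P,D}T-\Psi(P)|\le\eta$ and $\mathcal R_n(T;P,D)\le C_0$ for all $P\in\mathcal N(P_0,R/\sqrt n)$ and all $D$. Then (4) holds for some $P$ in this neighborhood with $D=D_\mu$ itself.*

The bound is sharp. Use on each stratum the bounded rules of Lemma 1. The estimator (1) is then unbiased and has bounded risk under every design. By Theorem 1, its risk at any pair that is $\epsilon'$-close to $D_\mu$, with $P\in\mathcal N(P_0,R/\sqrt n)$, is at most

$$
V^*(P_0,\mu)+|\mathcal A|(\epsilon+B^2\epsilon')/\delta+o(1).
$$

Part (b) shows that an estimator which guards against adaptivity pays the full price even when the design was in fact not adaptive.

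### 4.1 An experiment with martingale drift

Let $t=\tau_0-\Psi(P_0)$ and $r(w,a,y)=c(a,w)\{y-\bar Q_0(a,w)\}$, so that $|t|\le2|\mathcal A|$ and $|r|\le1$. For $h\in\mathbb R$ and $\xi=(\xi_{ja})$, define $P_{h,\xi}$ by

$$
\frac{dP_W}{dP_{W,0}}=1+\frac{h\,t(w)}{\sqrt n},\qquad
\frac{dP_{Y\mid a,w}}{dP_{0,Y\mid a,w}}=1+\frac{\xi_{ja}\,r(w,a,y)}{\sqrt n}\quad(w\in S_j).
$$

Arms outside $\mathcal A_0$ are left unchanged. For each $j$ and $a$, let $N^{ja}$ be a martingale under $\mu_j$ with values in $[0,B]$. Write $N_k=(N_k^{ja}(G^j))_{j,a}$.

Fix $H\ge1$ and $R\ge2|\mathcal A|H$, and let $|h|\le H$. We take $n$ so large that all the density ratios used below lie in $[1/2,2]$. The *drift experiment* $\mathbb F_h$ is generated as follows.

1. Draw the paths $G=(G^1,\dots,G^J)$ as in $D_\mu$.
2. Independently, draw $\zeta=(\zeta_{ja})$ with independent coordinates uniform on $[-R,R]$.
3. Draw batch $k$ from $P_{h,\zeta+hN_k}$, with the assignment probabilities given by $G$.

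Put $\xi=\zeta+hN_K$, and regard $\Psi(P_{h,\xi})$ as the target. The outcome distribution changes from batch to batch, so this experiment is outside the model of Section 2. The next lemma shows that an experiment inside the model imitates it.

**Lemma 2** *For $|h|\le H$ and $\|\xi\|_\infty\le R$, there is a design $D_{h,\xi}$ with the following properties. Let $\mathbb A_h$ be the experiment that draws $\xi$ uniformly from this cube and then runs $D_{h,\xi}$ under $P_{h,\xi}$. If $\max_jP_{W,0}(S_j)\le\eta$, the laws of $(\xi,\mathrm{log})$ under $\mathbb F_h$ and $\mathbb A_h$ differ in total variation by at most*

$$
\Delta=\sqrt{2\eta}\,H^2B^2+\frac{J|\mathcal A|HB}{2R}.
$$

*Each pair $(P_{h,\xi},D_{h,\xi})$ is $\Delta$-close to $D_\mu$.*

**Proof.** Under $\mathbb F_h$ and given $G$, the vector $\xi$ is uniform on a cube shifted by at most $HB$ in each coordinate. Let $\mathbb F'_h$ instead draw $\xi$ uniformly from the unshifted cube, independently of $G$, and draw batch $k$ from

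$$
P_{h,\ \xi+h(N_k-N_K)}.
$$

The law of the data given $(G,\xi)$ is unchanged. Hence $\mathbb F_h$ and $\mathbb F'_h$ differ by at most the second term of $\Delta$. For the rest of the proof, fix $\xi$ and write $\mathbb F'$ for $\mathbb F'_h$ given $\xi$.

*The design.* Let $D_{h,\xi}$ draw $g_k$ from its conditional distribution under $\mathbb F'$, given $g_1,\dots,g_{k-1}$ and the first $k-1$ batches. There are finitely many paths and all likelihoods are positive, so Bayes' formula defines this distribution at every history that can occur. The result is a design in the sense of Section 2, with $h$ and $\xi$ as fixed tuning constants. Let $\mathbb A$ be the law of the log under $(P_{h,\xi},D_{h,\xi})$.

*The data reveal little about the future of any one path.* Order the log as $g_1,O_1,\dots,O_m,g_2,\dots$. Let $\mathcal P_i$ be the part preceding $O_i$, and let $k=k(i)$. Let $d_{ij}$ be the total variation distance between the law of $G^j$ given $\mathcal P_i$ under $\mathbb F'$ and the law $\mu_j(\cdot\mid G_1^j,\dots,G_k^j)$.

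Let $\mathbb B^j$ be $\mathbb F'$ with the drift removed in stratum $j$, so that outcomes there follow $P_{h,\xi}$. Changing $\xi_{ja}$ by $x$ changes the law of one outcome by a $\chi^2$ divergence, and hence a Kullback–Leibler divergence, of at most $2x^2/n$. The expected number of observations in $S_j$ is at most $2\eta n$. For the joint laws of paths and data we therefore have

$$
\mathrm{KL}(\mathbb F'\,\|\,\mathbb B^j)\le4\eta h^2B^2 .
$$

Under $\mathbb B^j$, the law of $\mathcal P_i$ given $G^j$ depends only on $G_1^j,\dots,G_k^j$. So the law of $G^j$ given $\mathcal P_i$ under $\mathbb B^j$ is exactly $\mu_j(\cdot\mid G_1^j,\dots,G_k^j)$. The chain rule for the divergence, applied to the pair $(\mathcal P_i,G^j)$, and Pinsker's inequality give

$$
E_{\mathbb F'}\,d_{ij}^2\le2\eta h^2B^2 .\tag{5}
$$

*Comparison of $\mathbb F'$ and $\mathbb A$.* The conditional laws of $g_k$, $W_i$ and $A_i$, given all that precedes them in the log, are the same under both measures. It remains to compare the outcomes.

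Suppose that $W_i\in S_j$ and $A_i=a\in\mathcal A_0$. Given $\mathcal P_i$, the pair $(W_i,A_i)$ is independent of $G$. The outcome density is linear in its parameter. Thus the conditional density of $Y_i$ under $\mathbb F'$, relative to $P_0$, is

$$
1+\frac{(\xi_{ja}+h\beta_i)\,r}{\sqrt n},\qquad
\beta_i=E_{\mathbb F'}(N_k^{ja}-N_K^{ja}\mid\mathcal P_i).
$$

Under $\mathbb A$ it is the same with $\beta_i$ replaced by zero. For arms outside $\mathcal A_0$, set $\beta_i=0$.

By the martingale property, $N_k^{ja}$ is the mean of $N_K^{ja}$ under $\mu_j(\cdot\mid G_1^j,\dots,G_k^j)$. Hence $|\beta_i|\le Bd_{ij}$. The stratum of $W_i$ is independent of $\mathcal P_i$, so (5) gives $E\beta_i^2\le2\eta h^2B^4$. A second use of the chain rule yields, for the laws of the log,

$$
\mathrm{KL}(\mathbb F'\,\|\,\mathbb A)\le\sum_{i=1}^n\frac{2h^2}nE\beta_i^2\le4\eta h^4B^4 .
$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{2\eta}\,H^2B^2$ for every $\xi$. Averaging over $\xi$ proves the first claim. The second follows because the paths have the same law under $\mathbb F'$ as under $D_\mu$. □

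### 4.2 Proof of Theorem 2

Take the martingales of Lemma 1 with tolerance $\epsilon/(4|\mathcal A|)$. This fixes $B$. Define the following functions of $G$:

$$
\kappa=\operatorname{Var}_0\tau_0+\sum_{j,a}\omega_{ja}N_K^{ja},\qquad
\mathcal I=\operatorname{Var}_0\tau_0+\sum_{j,a}\omega_{ja}\frac1K\sum_kG_k^j(a)(N_k^{ja})^2 .
$$

They lie in $[0,C_1]$, where $C_1$ depends only on $B$ and $|\mathcal A|$. Since $\sum_{j,a}\omega_{ja}\le|\mathcal A|$, Lemma 1 gives

$$
E(2\kappa-\mathcal I)\ge V^*(P_0,\mu)-\epsilon/4 .\tag{6}
$$

Below, $o(1)$ denotes a term that tends to zero with $n$ when $B,H,J,R$ are fixed, uniformly in $K,\mu,P_0,T,h,\zeta$ and $G$. Direct calculation gives

$$
\sqrt n\{\Psi(P_{h,\xi})-\Psi(P_0)\}=h\operatorname{Var}_0\tau_0+\sum_{j,a}\omega_{ja}\xi_{ja}+o(1),
$$

with no remainder when $h=0$. Put

$$
X=\sqrt n\{T-\Psi(P_{h,\xi})\},\qquad U=\sqrt n\{T-\Psi(P_0)\}-\sum_{j,a}\omega_{ja}\zeta_{ja}.
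$$

Under $\mathbb F_h$ we then have

$$
X=U-h\kappa+o(1).\tag{7}
$$

The law of $(G,\zeta)$ under $\mathbb F_h$ is free of $h$, and the observations are independent given $(G,\zeta)$. An observation in batch $k$, stratum $j$ and arm $a$ has score $n^{-1/2}\{t+N_k^{ja}r+o(1)\}$ for $h$. So the conditional Fisher information for $h$ is $\mathcal I+o(1)$.

*Part (a).* We use the van Trees inequality (Gill and Levit, 1995). For a smooth one-parameter family with information $I(h)$, and the prior $q(h)=H^{-1}\cos^2\{\pi h/(2H)\}$ on $[-H,H]$, it states that every statistic $U'$ satisfies

$$
\int E_h(U'-\kappa h)^2q(h)\,dh\ge\frac{\kappa^2}{\int Iq+\pi^2/H^2}.
$$

Apply it given $(G,\zeta)$, with $U'$ the projection of $U$ onto $[-\kappa H,\kappa H]$. Let $\varphi(x)=\min\{x^2,4C_1^2H^2\}$. Then $\varphi(U-\kappa h)\ge(U'-\kappa h)^2$, and $\varphi$ is Lipschitz. By (7) and the inequality $x^2/y\ge2x-y$,

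$$
\int E_{\mathbb F_h}\varphi(X)\,q(h)\,dh\ge E(2\kappa-\mathcal I)-\frac{\pi^2}{H^2}-o(1).
$$

For each $h$, $X$ is a function of $\xi$ and the log. Lemma 2 and (6) therefore give

$$
\int E_{\mathbb A_h}X^2\,q(h)\,dh\ge V^*(P_0,\mu)-\frac\epsilon4-\frac{\pi^2}{H^2}-4C_1^2H^2\Delta-o(1).
$$

Choose $H$ large, then $\eta$ small, then $R$ large and finally $n_1$ large, so that $\Delta\le\epsilon$ and the right side exceeds $V^*(P_0,\mu)-\epsilon$. The left side is an average of the risks $\mathcal R_n(T;P_{h,\xi},D_{h,\xi})$, and $P_{h,\xi}\in\mathcal N(P_0,R/\sqrt n)$. One of these pairs satisfies (4).

*Part (b).* Fix $h\in(0,1]$ and $z\ge2C_1+1$, and let $[x]$ be the projection of $x$ onto $[-z,z]$. The hypothesis applies to every component of $\mathbb A_h$. By Lemma 2,

$$
|E_{\mathbb F_h}[X]|\le\eta+C_0/z+2z\Delta,\qquad
\mathbb F_h(|X|>z/4)\le16C_0/z^2+\Delta,
$$

and the same bounds hold at $h=0$. By (7), $[U]-[X]\ge-o(1)$ always, and $[U]-[X]=h\kappa+o(1)$ when $|X|\le z/4$. Consequently,

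$$
E_{\mathbb F_h}[U]-E_{\mathbb F_0}[U]\ge hE\kappa-\theta,
$$

$$
\theta=2(\eta+C_0/z+2z\Delta)+C_1(16C_0/z^2+\Delta)+o(1).
$$

Let $\chi^2$ be the divergence of $\mathbb F_h$ from $\mathbb F_0$ for the variables $(G,\zeta,\mathrm{log})$. Given $(G,\zeta)$, the divergences of the single observations sum to $h^2\mathcal I+o(1)$. Hence

$$
\chi^2\le Ee^{h^2\mathcal I+o(1)}-1\le h^2E\mathcal I+e^{C_1}h^4+o(1).
$$

By Cauchy–Schwarz, the difference of means above is at most $(\chi^2E_{\mathbb F_0}U^2)^{1/2}$. Using $x_+^2/y\ge2x-y$, we obtain

$$
E_{\mathbb F_0}U^2\ge E(2\kappa-\mathcal I)-2\theta/h-e^{C_1}h^2-o(1)/h^2 .
$$

Choose in turn $h$ small, $z$ large, $\eta$ small, $R$ large and $n_1$ large, consistently with part (a). By (6), the right side then exceeds $V^*(P_0,\mu)-\epsilon$. The left side is the average over $\zeta$ of $\mathcal R_n(T;P_{0,\zeta},D_\mu)$. □

**Remark** The bound is not caused by rough regression functions. The alternatives lie in a finite-dimensional submodel, at distance $O(n^{-1/2})$ from $P_0$. They can also be taken smooth if the strata are cubes and $P_{W,0}$ has a density. To see this, replace $c$ in the definition of $r$ by a smooth $\tilde c$, with $|\tilde c|\le1$, that vanishes near the boundaries of the strata. Lemma 2 is unaffected. The quantities $\kappa$ and $\mathcal I$ change by at most a constant times $\sum_a\int|c-\tilde c|\,dP_{W,0}$, which can be made arbitrarily small. For binary $Y$, the perturbed regressions are then as smooth as $\bar Q_0$.

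## 5 Completeness of the class of online one-step estimators

Theorem 2 treats one distribution of paths at a time. The minimax theorem turns it into a single rule that works on every path.

**Theorem 3**

**Assumptions:** *The variance formulas $\Gamma_n$ are continuous on $\mathcal G^K$ and are bounded by a constant $C_0$ that does not depend on $n$.*

**Conclusion:** *The following are equivalent.*

*(i) Some sequence of estimators attains $\Gamma_n$.*

*(ii) For each $a\in\mathcal A_0$ there are weight rules $\lambda=\lambda^{n,a}$ such that*

$$
\limsup_{n\to\infty}\ \sup_{\gamma\in\mathcal G^K}\Big\{\frac1K\sum_{k=1}^K\frac{\lambda_k(\gamma_1,\dots,\gamma_k)^2}{\gamma_k(a)}-\Gamma_{n,a}(\gamma)\Big\}\le0 .
$$

*(iii) A sequence of online one-step estimators (1) attains $\Gamma_n$.*

Condition (ii) is deterministic. Whether a guarantee is statistically possible therefore reduces to an online allocation problem.

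### 5.1 Proof of Theorem 3

Theorem 1 shows that (ii) implies (iii), and (iii) implies (i). Assume (i), and fix $a\in\mathcal A_0$.

Let $P_0$ have uniform covariates, a Bernoulli$(1/2)$ outcome in arm $a$, and outcome zero in the other arms. Put $\omega=\frac14\int c(a,w)^2dw>0$. Given $\epsilon>0$, fix a partition fine enough for Theorem 2, and use the same finitely supported distribution $\nu$ in every stratum. For large $n$, part (a) gives a pair $(P,D)$ with

$$
\mathcal R_n(T_n;P,D)\ge\operatorname{Var}_0\tau_0+\omega v_a(\nu)-\epsilon .
$$

This pair is $\epsilon$-close to the non-adaptive design, and $P\in\mathcal N(P_0,R/\sqrt n)$. Hence

$$
V_{\Gamma_n}(P,D)\le\operatorname{Var}_0\tau_0+\omega E_\nu\Gamma_{n,a}+C_0\epsilon+o(1).
$$

Both bounds are uniform in $\nu$, and $\epsilon$ is arbitrary. By (i), there are therefore numbers $\epsilon_n\to0$ such that

$$
\min_\lambda E_\nu(\Gamma_a^\lambda-\Gamma_{n,a})=v_a(\nu)-E_\nu\Gamma_{n,a}\le\epsilon_n\tag{8}
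$$

for every finitely supported $\nu$.

Let $\mathcal G'\subset\mathcal G$ be finite. The rules on $(\mathcal G')^K$ form a compact convex set. The expectation in (8) is continuous and convex in $\lambda$, and linear in $\nu$. By the minimax theorem, a single rule satisfies $\Gamma_a^\lambda\le\Gamma_{n,a}+\epsilon_n$ on all of $(\mathcal G')^K$.

Take $\mathcal G'$ to be a $\rho$-net of $\mathcal G$. Extend the rule to $\mathcal G^K$ by rounding each $\gamma_k$ measurably to a point $\gamma'_k$ of the net. The cost of the extended rule at $\gamma$ is at most

$$
(1+\rho/\delta)\{\Gamma_{n,a}(\gamma')+\epsilon_n\}.
$$

By uniform continuity, this is at most $\Gamma_{n,a}(\gamma)+\epsilon_n+1/n$ when $\rho=\rho_n$ is small enough. This proves (ii). □

## 6 Example: The counterfactual mean and the average design

Let $\mathcal A=\{0,1\}$ and $\Psi(P)=\int\bar Q(1,w)\,dP_W(w)$, and allow any treatment probability in $[\delta,1]$. Paths are now points of $[\delta,1]^K$. We first record that an estimator which reaches the average design variance under non-adaptive designs has unbounded risk under adaptive ones.

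**Proposition 1** *Let $K$ be even and $\delta<1$, and let $P_0$ have uniform covariates and Bernoulli$(1/2)$ outcomes. Consider the nonrandom designs that use probability $\delta$ in the first half of the batches and a fixed step function with values in $\{\delta,1\}$ in the second half. Suppose that under $P_0$ and each of these designs,*

$$
\sqrt n\{T_n-\Psi(P_0)\}=\frac1{\sqrt n}\sum_{i=1}^n\frac{A_i(Y_i-1/2)}{\bar g(W_i)}+o_P(1).\tag{9}
$$

*Then $\sup_D\mathcal R_n(T_n;P_0,D)\to\infty$.*

The next theorem shows how close to the average design variance a guarantee can come.

**Theorem 4**

**Definitions:** *Let $L=\log(1/\delta)$ and*

$$
\mathsf C(K,\delta)=\inf_\lambda\ \sup_{\gamma\in[\delta,1]^K}\bar\gamma\,\Gamma^\lambda(\gamma).
$$

**Assumptions:** *We have $K\ge2$ and $0<\delta<1$.*

**Conclusion:** *For a constant $\rho>0$, the formula $\rho/\bar\gamma$ is attained by some sequence of estimators if and only if $\rho\ge\limsup_n\mathsf C(K,\delta)$. Moreover:*

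*(a) For every $K\ge2$ we have $\mathsf C(K,\delta)\ge1+(1-\sqrt\delta)^2/8$, and*

$$
\mathsf C(2,\delta)=\frac{(1+\sqrt\delta)^2}{4\sqrt\delta}.
$$

*(b) For $\delta\le1/2$, up to absolute constant factors,*

$$
\mathsf C(K,\delta)\asymp\min\Big\{\sqrt{\frac K\delta},\ \frac1{\delta L^2}\Big\}.
$$

*(c) As $\delta\to0$, we have $\delta L^2\,\mathsf C(K,\delta)\to1$ uniformly in $K\ge1/\delta$.*

For equal weights, the supremum in the definition of $\mathsf C$ is at most $(1+\delta)^2/(4\delta)$ by the Kantorovich inequality, with equality for even $K$. So for $K\ge1/\delta$, the guarantee of the original online estimator is within a factor of order $L^2$ of the best that any estimator can offer.

With few batches the gain from weighting is larger. For $K=2$, the optimal rule gives the first batch the fraction $\gamma_1/(\gamma_1+\sqrt\delta)$ of the total weight. At $\delta=0.01$, it reduces the worst case ratio from about $25.5$ to $3.025$, and no estimator reduces it further.

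The ratio $\bar\gamma\,\Gamma^\lambda$ is unchanged when all probabilities are rescaled. By Theorem 3, the same constants therefore apply to the average treatment effect with treatment probabilities in $[\delta',1-\delta']$, on putting $\delta=\delta'/(1-\delta')$.

## 7 Discussion

The martingale structure of the online one-step estimator was introduced for computational reasons, and it also removed the need for Donsker conditions. Our results give it a third role. Among estimators that rely on the log and must work for every design, it loses nothing: each attainable variance formula is attained with predictable weights.

The average design variance remains a valid goal when the design is known to stabilize. Theorem 4 measures what that knowledge is worth. Without it, the relevant benchmark is the recursion (3).

Three limitations should be kept in mind. First, the lower bounds do not cover an estimator tailored to one fully known design algorithm. They do cover an analyst who knows the family $D_{h,\xi}$ but not its tuning constants. Second, Theorem 2 needs many strata, and the value of $\eta$ supplied by our proof is very small. We have not determined how the price of adaptivity grows with the number of strata. Third, we have treated a known horizon, a single treatment decision per unit and a linear target. Longitudinal interventions and nonlinear targets remain to be studied.

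## Appendix

### Proof of Theorem 4

Since $\bar\gamma\in[\delta,1]$, the first assertion is Theorem 3 applied to $\rho/\bar\gamma$. For the rest, put $x_k=\lambda_k/K$. Then $\sum_kx_k=1$, and the ratio to be bounded is

$$
\Big(\sum_k\gamma_k\Big)\Big(\sum_k\frac{x_k^2}{\gamma_k}\Big).
$$

*Part (a).* For $s,y>0$ and $x\in[0,1]$,

$$
(s+y)\Big\{\frac{x^2}s+\frac{(1-x)^2}y\Big\}=1+\Big\{x\sqrt{\frac ys}-(1-x)\sqrt{\frac sy}\Big\}^2 .
$$

The last bracket increases in both $x$ and $y$. The maximum over $y\in[\delta,1]$ is therefore smallest when the bracket takes opposite values at the two endpoints. This happens at $x=s/(s+\sqrt\delta)$, and the maximum is then

$$
1+\frac{s(1-\sqrt\delta)^2}{(s+\sqrt\delta)^2}.\tag{10}
$$

For $K=2$ we have $s=\gamma_1$, and (10) is largest at $s=\sqrt\delta$. This gives $\mathsf C(2,\delta)$.

For general $K$, let $k_0=\lfloor K/2\rfloor$. Take paths equal to $1$ up to batch $k_0$ and to a constant $y$ afterwards. Cauchy–Schwarz within each block bounds the ratio below by the two-batch expression with $s=k_0/(K-k_0)\in[1/2,1]$. For these $s$, (10) is at least $1+(1-\sqrt\delta)^2/8$.

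*Lower bounds in (b) and (c).* Let a rule have ratio at most $C$ on every path. After any batch $k$, the path may continue with ones. Hence

$$
E_k:=\sum_{l\le k}\frac{x_l^2}{\gamma_l}\le\frac C{U_k},\qquad U_k=\sum_{l\le k}\gamma_l+K-k .\tag{11}
$$

Suppose that $K\ge1/\delta$, and take $\gamma\equiv\delta$. Then $U_k-U_{k+1}=1-\delta$, and

$$
\sum_{k<K}\frac{1-\delta}{U_k}\le\log\frac{U_1}{U_K}\le L .
$$

Summation by parts and (11) give

$$
\sum_k\frac{U_kx_k^2}\delta=\sum_{k<K}(1-\delta)E_k+U_KE_K\le C(1+L).
$$

Also,

$$
\sum_k\frac\delta{U_k}\le\frac{\delta L}{1-\delta}+\frac1K\le\frac{\delta(1+L)}{1-\delta}.
$$

By Cauchy–Schwarz, the product of the last two sums is at least one. Therefore

$$
C\ge\frac{1-\delta}{\delta(1+L)^2}.
$$

Suppose instead that $K<1/\delta$. Take $\gamma_k=y=\sqrt{\delta/K}\in[\delta,1]$ for $k\le k_0$, and $\gamma_k=\delta$ afterwards. Since $K/3\le k_0\le K/2$, (11) and Cauchy–Schwarz give

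$$
\sum_{k\le k_0}x_k\le(k_0yE_{k_0})^{1/2}\le\sqrt{Cy},\qquad
x_K\le(\delta E_K)^{1/2}\le\sqrt{3Cy},
$$

$$
\sum_{k_0<k<K}x_k\le\Big(\sum_{k<K}E_k\Big)^{1/2}\Big(\sum_{k<K}\frac\delta{K-k}\Big)^{1/2}\le\sqrt{C\delta}\,(1+L).
$$

The last line uses $\sum_{k<K}E_k=\sum_{k<K}(K-k)x_k^2/\gamma_k$ and $\log K\le L$. The three left sides sum to one, so

$$
C^{-1/2}\le3(\delta/K)^{1/4}+\sqrt\delta\,(1+L).
$$

The two cases prove both lower bounds.

*Upper bounds in (b) and (c).* Write $b_k=1-\sum_{l\le k}x_l$.

For the first rule, let $\alpha=\sqrt{K/\delta}$. Set $x_k=\min\{b_{k-1},\alpha\gamma_k/K\}$ for $k<K$, and $x_K=b_{K-1}$. If $\bar\gamma\ge1/\alpha$, then $x_k\le\alpha\gamma_k/K$ for every $k$, including $k=K$, and the ratio is at most $\alpha$. Otherwise it is at most $(K/\alpha)(\alpha/K+1/\delta)=1+\alpha$. Hence

$$
\mathsf C(K,\delta)\le1+\sqrt{K/\delta}.
$$

This proves the upper bound in (b) when $K<1/(\delta L^4)$.

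For the second rule, let $\alpha=1/(\delta L^4)$ and suppose that $K\ge\alpha$. Define

$$
d_k=K-k+1+\frac K\alpha,\qquad
\frac1\beta=\sum_k\frac1{d_k}\ge\log\Big(1+\frac\alpha2\Big),\qquad
x_k=\min\Big\{b_{k-1},\ \frac\beta{d_k}+\frac{\alpha\gamma_k}K\Big\}.
$$

These weights sum to one. Let $k_1$ be the last index with $x_k>0$. Then $\sum_{k<k_1}\gamma_k<K/\alpha$, so $\sum_k\gamma_k\le d_{k_1}$.

Split $x_k=x_k'+x_k''$ with $0\le x_k'\le\beta/d_k$ and $0\le x_k''\le\alpha\gamma_k/K$. Then

$$
\sum_k\frac{x_k'^2}{\gamma_k}\le\frac{\beta^2}\delta\sum_{k\le k_1}\frac1{d_k^2}\le\frac{\beta^2}{\delta(d_{k_1}-1)},\qquad
\sum_k\frac{x_k''^2}{\gamma_k}\le\frac\alpha K .
$$

Use $\sum_k\gamma_k\le d_{k_1}$ for the first part and $\sum_k\gamma_k\le K$ for the second. Minkowski's inequality gives

$$
\mathsf C(K,\delta)^{1/2}\le\frac1{\sqrt\delta}\Big\{\frac{\sqrt{1+\alpha/K}}{\log(1+\alpha/2)}+\frac1{L^2}\Big\}.
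$$

The function $\log(1+\alpha/2)/L$ is positive and continuous for $L\ge\log2$, and tends to one as $L\to\infty$. This completes (b). If $K\ge1/\delta$ and $\delta\to0$, then also $\alpha/K\le L^{-4}\to0$, which completes (c). □

### Proof of Proposition 1

Split $[0,1]^d$ into $J$ slabs $S_j$ of equal volume. Use probability $\delta$ in the first half of the batches, and let

$$
Z_j=n^{-1/2}\sum_{i\le n/2}1\{W_i\in S_j\}A_i(Y_i-1/2).
$$

In the second half, use probability $1$ on $S_j$ if $Z_j>0$, and $\delta$ otherwise. The law of the log under this design is bounded above by the sum of its laws under the $2^J$ nonrandom designs that it can select. So (9) holds under this design as well.

The sum in (9) has bounded second moments for fixed $J$, and its second half has mean zero. Each $Z_j$ converges in distribution to $N(0,\delta/(8J))$. The mean of the sum therefore converges to

$$
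J\sqrt{\frac\delta{16\pi J}}\Big(\frac2{1+\delta}-\frac1\delta\Big)=-\frac{(1-\delta)\sqrt J}{4(1+\delta)\sqrt{\pi\delta}}.
$$

By uniform integrability, every weak limit point of the sum has this mean. By (9) and Fatou's lemma, the limit inferior of the risk of $T_n$ is at least the square of this mean. Since $J$ is arbitrary, the result follows. □
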